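# Sparsified Sample Covariances Fluctuate Like Matrices with Independent Entries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse covariance neural networks (S-VNNs) learn on a graph obtained by deleting entries of a sample covariance matrix. The deleted entries are selected with the same data that estimate the remaining ones. Existing guarantees that improve on the dense estimator therefore assume a sparse or spiked true covariance, or a mask fixed in advance. We remove these assumptions. For Gaussian data with any correlation matrix of bounded norm, dense or singular, we determine the spectral error of entrywise sparsification, including discontinuous and randomized rules. Up to constants and an additive term that cannot be dropped, the error is the norm of the bias plus the largest standard deviation of a row. This is the formula that would hold if the entries were independent. It applies once the sample size exceeds either the dimension or the expected retained degree times a polylogarithmic factor. As a consequence, hard thresholding fluctuates as the square root of the degree, and it obeys a Donoho–Johnstone oracle inequality in spectral norm for almost all signs of the true correlations. For Lipschitz rules, we also give a bound that holds for every correlation matrix.

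## I. Introduction

Covariance matrices are a standard source of graphs for brain recordings, financial returns and sensor data. Covariance neural networks (VNNs) [1] apply graph convolutions to the sample covariance, and their stability is governed by its error in spectral norm. Cavallo, Gao and Isufi [2] introduced S-VNNs, which first sparsify this matrix to save computation and suppress spurious correlations.

Nevertheless, the statistical effect of sparsification is understood only in special cases. The thresholding guarantees in [2] rest on results for sparse [3] and spiked [4] covariances. For a generic covariance, [2, Thm. 5] retains the full estimation error of the dense matrix, so it cannot show that deleting edges removes noise. Such a gain is known for masks fixed in advance [5], [6]. Both works point out that their results do not apply to masks selected from the data, and [6, Remark 1.1] poses this case as a challenge.

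We address this challenge for rules that act entry by entry. *When the true correlation matrix has bounded norm*, we show that the dependence between the entries costs only a constant factor. *When it is arbitrary*, we bound the cost for Lipschitz rules using submatrices of the size of a neighborhood. The contributions are the following.

**(C1) Two-sided error formula.** We characterize the spectral error for each covariance and each rule through the means and variances of single entries (Thm. 1).

**(C2) Thresholding beyond the worst case.** With $c_0$ significant correlations per node, the classical error bound is linear in $c_0$. We show that the random part of the error grows only as $\sqrt{c_0}$ (Cor. 1). The bias is harmless for almost all sign patterns (Cor. 2), but it can be very large (Prop. 1).

**(C3) Arbitrary covariances.** For soft thresholding and all other Lipschitz rules, we give a bound with an absolute constant and no spectral assumption (Thm. 2).

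Section II states the setting. Sections III and IV treat bounded and generic spectra, and Section V reviews related works. The results are theoretical, and the proofs are in the appendices.

## II. Preliminaries

Let $X\in\mathbb R^{N\times t}$, $N\ge2$, have independent $\mathcal N(0,C)$ columns, and let $\hat C=XX^\top/t$. We normalize $c_{ii}=1$. Other positive variances can be absorbed into the rules below, and subtracting the sample mean amounts to replacing $t$ by $t-1$. Throughout,

$$q=2\lceil\log(eN)\rceil,\qquad \Lambda_k(C)=\max_{|S|\le k}\|C_S\|,$$

where $C_S$ is a principal submatrix and $\|\cdot\|$ is the spectral norm. For a random matrix or scalar, $\|A\|_{L^p}=(\mathbb E\|A\|^p)^{1/p}$. The entrywise product is denoted by $\odot$. The letters $K,c$ denote positive constants that may change between occurrences.

### A. Covariance Filters and Networks

A covariance filter with frequency response $h$ maps a signal $x$ to $h(A)x$, where $A$ is the graph in use. Let $A,A'$ be symmetric $N\times N$ matrices, and let $h$ be $P$-Lipschitz on an interval containing their spectra. Aleksandrov and Peller [8, Eq. (1.2)] proved that

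$$\|h(A)-h(A')\|\le KPq\,\|A-A'\|\tag{1}$$

with an absolute constant. Bounds for normalized filters pass to VNNs with a factor that depends only on depth and width [1], [2, Thm. 2]. Conversely, the filter $h(u)=Pu$ has error exactly $P\|A-A'\|$. The spectral error of the graph thus determines worst-case filter stability up to a logarithm.

### B. Sparsification Rules

**Definition 1 (Entrywise rule).** *An entrywise rule produces the symmetric matrix $\tilde C$ with*

$$\tilde c_{ij}=\eta_{ij}(\hat c_{ij},\omega_{ij}),\qquad i\le j,$$

*where the $\eta_{ij}$ are measurable and the seeds $\omega_{ij}$ are independent of each other and of $X$. The rule has scale $b$ if*

$$|\eta_{ij}(u,\omega)-\eta_{ij}(v,\omega')|\le b\,(1+\sqrt t\,|u-v|)\quad\text{for all } i,j,u,v,\omega,\omega'.$$

No continuity is required. The definition covers the following rules.

- Soft thresholding, banding and tapering have $b=t^{-1/2}$.
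- Any rule that moves an entry by at most $\lambda$ has $b=\max(2\lambda,t^{-1/2})$. This includes hard thresholding $\eta(u)=u\mathbf 1[|u|\ge\lambda]$ and generalized thresholding [9]. It also includes dropping entries below $\lambda$ with arbitrary value-dependent probabilities.
- The unweighted graph $\eta(u)=\mathbf 1[|u|\ge\lambda]$ has $b=1$.

**Definition 2 (Bias, row deviation and degree).** *The bias and the row deviation of a rule are*

$$B=\mathbb E\tilde C-C,\qquad \sigma=\max_i\Big(\sum_j\operatorname{Var}\tilde c_{ij}\Big)^{1/2}.$$

*Its expected degree is $\max_i\sum_j\mathbb P(\tilde c_{ij}\ne0)$.*

The law of $\hat c_{ij}$ depends only on $c_{ij}$ and $t$. All three quantities are therefore computed from one-dimensional integrals.

### C. Contributions

For bounded independent entries, Bandeira and van Handel [7] bound the fluctuation in spectral norm by a multiple of $\sigma+b\sqrt q$. Three obstacles arise here: (i) the rule may jump; (ii) for $t\ll N$ there are far more entries than underlying Gaussian variables; and (iii) $C$ may be singular.

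We handle (i) by splitting off independent noise from each entry, which smooths the rule. Obstacle (ii) prevents such a splitting. We therefore prove the bound along part of a path of auxiliary models and extrapolate a trace moment analytically to the true model. For (iii), we cover the graph with well-conditioned blocks, using the solution of the Kadison–Singer problem [10].

## III. True Covariance with Bounded Spectrum

**Assumption 1.** *For some $\kappa\ge2$ and some integer $d\ge q^2$, the expected degree is at most $d$, the sample size satisfies*

$$t\ge\min(N,\;dq^3),$$

*and one of the following holds:*

*(a) $\|C\|\le\kappa$; or*

*(b) $C\succeq I/\kappa$ and $\Lambda_{dq^2}(C)\le\kappa$.*

Neither case requires a single zero in $C$. Case (a) allows singular matrices, and case (b) allows $\|C\|$ to diverge. When $t\ge N$, case (a) places no restriction on the degree.

### A. S-VNNs with an Arbitrary Rule

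**Theorem 1.** *Consider a rule of scale $b$ under Assumption 1. There is a constant $K$, depending only on $\kappa$, such that*

$$\sigma\le\|\tilde C-\mathbb E\tilde C\|_{L^2}\le\|\tilde C-\mathbb E\tilde C\|_{L^q}\le K(\sigma+b\sqrt q)\tag{2}$$

*and*

$$\tfrac12\big(\|B\|+\sigma\big)\le\|\tilde C-C\|_{L^2}\le\|B\|+K(\sigma+b\sqrt q).\tag{3}$$

Whenever $\|B\|+\sigma\ge b\sqrt q$, the error is of order exactly $\|B\|+\sigma$. This holds for the given covariance, with no supremum over a class. For unweighted graphs with edge probabilities $p_{ij}$, we have $\sigma^2=\max_i\sum_jp_{ij}(1-p_{ij})$. The thresholded graph then concentrates as an inhomogeneous Erdős–Rényi graph does.

By Markov's inequality and (1), with probability at least $1-N^{-2}$, all $P$-Lipschitz filters satisfy

$$\|h(\tilde C)-h(C)\|\le KPq\,\big(\|B\|+\sigma+b\sqrt q\big).\tag{4}$$

This includes filters trained on the same data. If $C$ is replaced by a graph $\tilde C'$ built from an independent dataset, the bias cancels. Then (4) holds without $\|B\|$, with probability at least $1-2N^{-2}$.

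**Remark 1.** Each restriction in Thm. 1 is needed in some form.

- Keeping only the diagonal for $C=I$ gives an error of order $b\sqrt q$ [5, Remark 3], while $\sigma=\sqrt2\,b$.
- Keeping a $d\times d$ block for $C=I$ gives an error of at least $d/t-1$, while $\sigma$ is of order $\sqrt{d/t}$. Hence $t$ must be at least of order $d$.
- Keeping all entries for $C=(I+\mathbf 1\mathbf 1^\top)/2$ gives an error of order $N/\sqrt t$, while $\sigma\le\sqrt{2N/t}$. Hence a spectral condition is needed.

### B. S-VNNs with Hard Thresholding

**Corollary 1.** *Consider hard thresholding at $\lambda\ge K_0\sqrt{q/t}$, where $K_0$ is a large absolute constant. Let each row of $C$ have at most $c_0$ entries of magnitude at least $\lambda/2$. Suppose that the conditions on $t$ and $C$ in Assumption 1 hold with $d=c_0+q^2$. Then*

$$\|\tilde C-\mathbb E\tilde C\|_{L^q}\le K\lambda\sqrt{c_0+q}.$$

*Comparison with the dense VNN.* The sample covariance has $\sigma\ge\sqrt{N/t}$, so it is reproducible across datasets only when $t\gg N$. At the smallest admissible threshold, the sparsified graph is reproducible once $t$ exceeds $c_0$ times a polylogarithm. The true covariance may be dense.

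*Comparison with earlier thresholding bounds.* For $c_0$-sparse covariances, the bound of [3] is of order $c_0\lambda$, and it is minimax in the regime of [11]. Cor. 1 shows that any error beyond the order $\lambda\sqrt{c_0+q}$ is bias. The next result shows that such a large bias is atypical.

**Corollary 2.** *Fix magnitudes $a_{ij}\in[0,1]$ for $i<j$, and let $c_{ij}=c_{ji}=\pm a_{ij}$. Apply to every entry an odd function $\eta$ with $|\eta(u)-u|\le\lambda$, where $\lambda\ge t^{-1/2}$. Put*

$$\rho^2=\max_i\sum_j\mathbb E(\tilde c_{ij}-c_{ij})^2.$$

*Outside a fraction $N^{-2}$ of all sign patterns, whenever $C$ is a correlation matrix satisfying Assumption 1,*

$$\rho\le\|\tilde C-C\|_{L^2}\le K(\rho+\lambda\sqrt q).$$

*In particular, hard thresholding at $\lambda\ge K_0\sqrt{q/t}$ then satisfies*

$$\mathbb E\|\tilde C-C\|^2\le K\Big(\max_i\sum_j\min(c_{ij}^2,\lambda^2)+q\lambda^2\Big).\tag{5}$$

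The sum in (5) is the Donoho–Johnstone bound [12] for estimating a single row. For typical signs, the whole matrix is thus about as easy to estimate in spectral norm as its hardest row. The hypothesis on $C$ is not vacuous. If $\max_i\sum_{j\ne i}a_{ij}^2+q\max a_{ij}^2$ is below a small absolute constant, then $\|C-I\|\le1/2$ outside a fraction $N^{-2}$ of the patterns.

The exceptional patterns cannot be ignored.

**Proposition 1.** *There are absolute constants $K,c>0$ with the following property. If $N\ge K$ and $K/\sqrt t\le\lambda\le c/\sqrt N$, then hard thresholding has $\|B\|\ge cN\lambda$ for some correlation matrix with $\|C-I\|\le1/2$.*

The dense estimator has error of order $\sqrt{N/t}$ on this matrix. Thresholding is therefore worse by a factor of order at least $\sqrt N$.

## IV. Generic True Covariance

We now drop all spectral assumptions. By Remark 1, the row deviation no longer suffices. For Lipschitz rules, it is enough to account for correlations among as many features as fit in one neighborhood.

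**Theorem 2.** *Let $C$ be any correlation matrix, and let the $\eta_{ij}$ be deterministic and $1$-Lipschitz. Let $D$ be the largest number of nonzero entries in a row of $\tilde C$. Suppose that an integer $1\le d\le N$ satisfies $\mathbb ED^2\le d^2$ and $t\ge d\log(eN/d)$. Then, with an absolute constant $K$,*

$$\mathbb E\|\tilde C-\mathbb E\tilde C\|\le K\left(\sqrt{\frac{d\,\Lambda_d(C)}{t}}+\Lambda_d(C)\sqrt{\frac qt}\right).$$

*Neighborhood error.* By [13], the first term is the order of the error of the sample covariance on the worst $d\times d$ principal block. For every $C$, it is attained by the rule that keeps this block.

*Multiplicity error.* If $C$ consists of $N/d$ independent copies of that block, keeping all blocks gives an error of order at least $\Lambda_d(C)\sqrt{\log(N/d)/t}$. The second term is therefore also needed.

**Remark 2.** Thm. 1 also applies conditionally to models with strong factors. Let $X=W\Phi+X_0$, where $\Phi\in\mathbb R^{r\times t}$ is standard Gaussian and independent of $X_0$. Suppose that the columns of $X_0$ have a correlation matrix of norm at most $\kappa$, and that $t\ge N+r$. If $\Pi$ projects onto the row space of $\Phi$, then

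$$XX^\top=X\Pi X^\top+X_0(I-\Pi)X_0^\top.$$

The second term is Wishart with $t-r$ degrees of freedom and is independent of the first. Absorbing the first term into the rule gives (2) conditionally on it, whatever the size of $W$.

## V. Related Works

*Thresholded and masked covariances.* Spectral guarantees for thresholding [3], [9], [11], [14] assume exact or approximate sparsity of $C$. The bounds in [5], [6] allow any $C$ but fix the mask. Thm. 1 lets the data select the mask and is two-sided for the individual covariance.

*Kernel matrices and geometric graphs.* The closest work is that of Deshpande and Montanari [4]. They state the independent-entries heuristic and prove an upper bound for soft thresholding in the spiked model, using gradient estimates and a net. Fan and Montanari [15] find the limiting norm, including its constant, for smooth odd kernels with $C=I$ and $t$ proportional to $N$. Sparse geometric graphs with independent latent vectors are studied in [16], [17], where the bound of [17] has leading term $\sqrt{d\log N}$. We allow correlated latent vectors and a different discontinuous kernel at each entry, with no logarithm multiplying $\sigma$.

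*Proof techniques.* Gaussian smoothing, random bipartition and the Maurey–Pisier inequality [20] are classical. Lemma 1 is a localized form of the creation–annihilation approach to matrix concentration of Bandeira, Kunisky, Nizić-Nikolac, Pesenti and Wang [18]. The use of polynomial inequalities on trace moments in Lemma 4 is in the spirit of Chen, Garza-Vargas, Tropp and van Handel [19].

## VI. Conclusion

We showed that the spectral error of entrywise covariance sparsification can be read from the marginal laws of the entries, without any sparsity of the true covariance. The retained edges govern the reproducibility of an S-VNN, while the structure of the true covariance governs its bias. Our results assume Gaussian data, and we have not optimized the constants or the power of $q$ in the sample size. Rules that couple entries remain open. These include ranking and normalization by the empirical maximum, both used in [2].

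## Appendix A. Gaussian Tools

Matrices are indexed by subsets of $[N]$. A *line* is a row or a column, and $r_p(M)$ is the largest $\ell_p$ norm of a line of $M$. The Schur test gives $\|M\|\le r_1(M)$. Since $(2N)^{1/q}\le2$, a maximum over lines costs at most a factor $2$ in $L^q$. A centered Gaussian matrix $\Gamma$ has covariance $\Sigma\otimes\Sigma'$ if $\mathbb E\Gamma_{ij}\Gamma_{i'j'}=\Sigma_{ii'}\Sigma'_{jj'}$.

We use two classical results. First, let $g,g'$ be independent standard Gaussian vectors, and let $Y=Y(g)$ be integrable and locally Lipschitz. Write $\dot Y$ for its derivative at $g$ in the direction $g'$. The Maurey–Pisier inequality [20] states that

$$\|Y-\mathbb EY\|_{L^p}\le\tfrac\pi2\|\dot Y\|_{L^p},\qquad p\ge1.\tag{6}$$

Second, the singular values of a standard Gaussian $n\times t$ matrix with $n\le t$ lie within $\sqrt t\pm(\sqrt n+u)$, and each side fails with probability at most $e^{-u^2/2}$ [21].

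Let $\hat\Sigma$ be the sample covariance of $t$ Gaussian samples with covariance $\Sigma$, and let $t\ge k\log(eN/k)$ with $k\le N$. Take $u=(2+v)\sqrt t$ and a union bound over at most $e^t$ subsets. This gives

$$\mathbb P\{\Lambda_k(\hat\Sigma)>(4+v)^2\Lambda_k(\Sigma)\}\le e^{-t(1+v)},\qquad v\ge0.\tag{7}$$

**Lemma 1.** *Let $\Gamma$ have covariance $\Sigma\otimes\Sigma'$, let $M$ be deterministic, and let $k\ge1$ be an integer. Write $\Lambda_k=\Lambda_k(\Sigma)$, $\Lambda_k'=\Lambda_k(\Sigma')$, $r_p=r_p(M)$ and $\beta=k^{-1/2}$. Then, with an absolute constant $K$,*

$$\|M\odot\Gamma\|_{L^q}\le K\Big[\sqrt{\Lambda_1\Lambda_k'+\Lambda_k\Lambda_1'}\,(r_2+\beta r_1)+\sqrt{q\Lambda_k\Lambda_k'}\,(r_\infty+\beta^2r_1)\Big].$$

*If every line of $M$ has at most $k$ nonzero entries, one may take $\beta=0$.*

*Proof.* Let $\Sigma$ and $\Sigma'$ be the Gram matrices of vectors $u_i$ and $v_j$. Sort the coordinates of a vector $z$ by magnitude into blocks of size $k$. Each entry outside the first block is at most the average magnitude in the preceding block. Hence

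$$\Big\|\sum_jz_jv_j\Big\|\le\sqrt{\Lambda'_k}\,(\|z\|_2+\beta\|z\|_1),\qquad\Big\|\sum_j|z_j|v_jv_j^\top\Big\|\le\Lambda'_k(\|z\|_\infty+\beta^2\|z\|_1),\tag{8}$$

with $\beta=0$ if $z$ is $k$-sparse. The same holds for the $u_i$.

Realize $\Gamma_{ij}=\langle u_i\otimes v_j,g\rangle$. On polynomials in $g$ with the Gaussian $L^2$ inner product, let $\partial_{ij}$ be the derivative in the direction $u_i\otimes v_j$. Multiplication by $\Gamma_{ij}$ equals $\partial_{ij}+\partial_{ij}^*$, and $[\partial_{ij},\partial^*_{il}]=\Sigma_{ii}\Sigma'_{jl}$.

For a vector $\psi$ of polynomials of degree at most $q$, put $(T\psi)_i=\sum_jm_{ij}\partial_{ij}^*\psi_j$. Then

$$\|T\psi\|^2=\sum_i\Sigma_{ii}\,\mathbb E\Big\|\sum_jm_{ij}\psi_jv_j\Big\|^2+\sum_{i,j,l}m_{ij}m_{il}\langle\partial_{il}\psi_j,\partial_{ij}\psi_l\rangle.$$

By (8) and the Schur test, the first sum is at most $2\Lambda_1\Lambda_k'(r_2^2+\beta^2r_1^2)\|\psi\|^2$. By symmetry in $j$ and $l$, the second is at most

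$$\sum_{i,j,l}|m_{ij}m_{il}|\,\|\partial_{il}\psi_j\|^2\le\sum_j\Big\|\sum_i|m_{ij}|u_iu_i^\top\otimes\sum_l|m_{il}|v_lv_l^\top\Big\|\;\mathbb E\|\nabla\psi_j\|^2.$$

The Hermite expansion gives $\mathbb E\|\nabla\psi_j\|^2\le q\|\psi_j\|^2$. By (8), the second sum is thus at most $q\Lambda_k\Lambda_k'(r_\infty+\beta^2r_1)^2\|\psi\|^2$.

The same computation applies to the transpose. Let $\mathcal A$ be the symmetric dilation of $M\odot\Gamma$. It acts as $\mathcal T+\mathcal T^*$, where $\mathcal T$ raises the degree by one. On degrees at most $q$, the norm $\varrho$ of $\mathcal T$ is at most $\sqrt2$ times the bracket in the statement. The adjoint lowers the degree, so it obeys the same bound. Applying $\mathcal A^{q/2}$ to the constant basis vectors gives $\mathbb E\operatorname{tr}\mathcal A^q\le2N(2\varrho)^q$. ∎

Take $\Sigma=\Sigma'=I$ and compare signs with Gaussians by Jensen's inequality. For a matrix $\mathcal E$ of independent uniform signs, we recover, up to the constant, the bound of [7]:

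$$\|\mathcal E\odot M\|_{L^q}\le K\big(r_2(M)+\sqrt q\,r_\infty(M)\big).\tag{9}$$

Splitting into triangles extends (9) to symmetric sign matrices.

## Appendix B. Proof of Theorem 1

### A. Preliminaries

In this appendix, $\lesssim$ hides constants that depend only on $\kappa$. We may assume that $N\ge N_0(\kappa)$. Indeed, for bounded $N$, the moments of $\sqrt t(\hat c_{ij}-c_{ij})$ show that each entry of $\tilde C-\mathbb E\tilde C$ has $L^q$ norm $\lesssim b$.

Set $k=\min(N,dq^2)$. Let $\beta=0$ if $k=N$, and $\beta=k^{-1/2}$ otherwise. For large $N$, Assumption 1 gives

$$t\ge k\log(eN/k),\qquad t\ge q^5,\qquad\beta\le q^{-2},\qquad\beta q\sqrt d\le1,\qquad\Lambda_k(C)\le\kappa.\tag{10}$$

For a random matrix $F$ and $p=1,2$, define

$$\sigma_p(F)=\max_{\text{lines }\ell}\Big(\sum_{e\in\ell}\mathbb E|F_e|^p\Big)^{1/p},\qquad\mathcal B(F)=\sigma_2(F)+\beta q\,\sigma_1(F)+\sqrt q.$$

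**Definition 3 (Quasi-independence).** *A random matrix $Z$ is quasi-independent if every matrix with entries $F_e=f_e(Z_e,\omega_e)$, where $|f_e|\le1$ and the seeds are independent, satisfies*

$$\|F-\mathbb EF\|_{L^q}\lesssim\mathcal B(F),\qquad\|r_1(F)\|_{L^q}\lesssim\sigma_1(F)+q.\tag{11}$$

The functions $f_e$ may depend on the position. The property is therefore preserved by deterministic entrywise shifts and scalings.

**Definition 4 (Tameness).** *A locally Lipschitz matrix $Y(g)$ is tame if, given $g$, the matrix $\dot Y$ is a sum of at most two Gaussian matrices, each with a covariance $\Sigma\otimes\Sigma'$ such that*

$$\sqrt{\Lambda_k(\Sigma)\Lambda_k(\Sigma')}\lesssim1+\Theta(g),\qquad\|\Theta\|_{L^q}\le N^{-2}.$$

Let $X,X'$ be linear in $g$, each with $t$ i.i.d. columns whose covariance has $\Lambda_k\le\kappa$. Then $XX'^\top/\sqrt t$ is tame. Indeed, its derivative is $(\dot XX'^\top+X\dot X'^\top)/\sqrt t$. The covariance of each term has one population factor and one sample factor. By (7), the excess $v$ in the sample factor has $L^q$ norm at most $e^{-t/q}\le N^{-2}$.

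Let $Y$ be tame, and let $M=M(g)$ satisfy $r_\infty(M)\lesssim1$. Conditioning on $g$ and applying Lemma 1 gives

$$\|M\odot\dot Y\|_{L^q}\lesssim\|r_2(M)+\beta r_1(M)\|_{L^q}+\sqrt q.\tag{12}$$

If $m$ is the restriction of $M$ to a line $\ell$, then (8) and the moments of a scalar Gaussian give

$$\Big\|\sum_{e\in\ell}m_e\dot Y_e\Big\|_{L^q}\lesssim\sqrt q\,\Big(\big\|\,\|m\|_2+\beta\|m\|_1\big\|_{L^q}+1\Big).\tag{13}$$

In both cases $\Theta$ multiplies a quantity of order at most $N\sqrt q$, so its contribution is absorbed.

**Lemma 2.** *A matrix with independent entries is quasi-independent.*

*Proof.* A sum $H$ of independent $[0,1]$-valued variables satisfies $\mathbb E2^H\le e^{\mathbb EH}$. Hence $\|H\|_{L^q}\lesssim\mathbb EH+q$, which proves the second bound in (11). Symmetrization and (9) give $\|F-\mathbb EF\|_{L^q}\lesssim\|r_2(F)\|_{L^q}+\sqrt q$. Now apply the second bound to $r_2(F)^2=r_1(F\odot F)$. ∎

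**Lemma 3 (Mixing).** *Let $a(g)$ and $s(g)$ be tame, with $s_e\gtrsim1$ for all $e$. Suppose that, given $g$, each $Z_e$ has law $\mathcal N(a_e,s_e^2)$ and $Z$ is quasi-independent, uniformly in $g$. Then $Z$ is quasi-independent.*

*Proof.* For $|f|\le1$ and a standard normal $\xi$, put $[f](a,s)=\mathbb Ef(a+s\xi,\omega)$. Differentiating the Gaussian density gives

$$\partial_a[f]=s^{-1}\mathbb E[f\xi],\qquad\partial_s[f]=s^{-1}\mathbb E[f(\xi^2-1)].$$

We bound these either by Cauchy–Schwarz or by splitting at $\xi^2=2q$:

$$\|\nabla[f]\|\lesssim\min\big\{[f^2]^{1/2},\;q\,[|f|]+N^{-1}\big\}.\tag{14}$$

**Line sums.** Let $0\le f_e\le1$ and $H=\sum_{e\in\ell}[f_e](a_e,s_e)$. By (14), the coefficient vectors of $\dot a$ and $\dot s$ in $\dot H$ have $\ell_2$ norm $\lesssim\sqrt H$ and $\ell_1$ norm $\lesssim qH+1$. Thus (6) and (13) give

$$\|H\|_{L^q}\le\mathbb EH+K\sqrt q\,\big(\|H\|_{L^q}^{1/2}+\beta q\|H\|_{L^q}+1\big).$$

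For large $N$, we have $K\beta q^{3/2}\le1/2$. It follows that $\|H\|_{L^q}\lesssim\mathbb EH+q$.

Now let $F$ be as in Def. 3, and apply this bound to $|f_e|$ and $f_e^2$. Writing $\sigma_p(F|g)$ for the conditional version of $\sigma_p$, we obtain

$$\|\sigma_1(F|g)\|_{L^q}\lesssim\sigma_1(F)+q,\qquad\|\sigma_2(F|g)\|_{L^q}\lesssim\sigma_2(F)+\sqrt q.\tag{15}$$

Conditional quasi-independence and (15) give the second bound in (11). Since $\beta q^2\le1$, they also give $\|F-\mathbb E[F|g]\|_{L^q}\lesssim\mathcal B(F)$.

**Conditional mean.** The matrix $\mathbb E[F|g]$ has entries $[f_e](a_e,s_e)$, so its derivative has the form $M\odot\dot a+M'\odot\dot s$. By (14), both masks satisfy

$$r_\infty\lesssim1,\qquad r_2\lesssim\sigma_2(F|g),\qquad r_1\lesssim q\,\sigma_1(F|g)+1.$$

Then (6), (12) and (15) give $\|\mathbb E[F|g]-\mathbb EF\|_{L^q}\lesssim\mathcal B(F)$. ∎

The next lemma allows $\hat R$ to have rank far below its dimension.

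**Lemma 4 (Extrapolation).** *Let $R,\hat R$ be correlation matrices with $R\succeq I/\kappa$ and $\Lambda_k(R),\Lambda_k(\hat R)\lesssim1$. Suppose that $\|(\hat R-R)_S\|\lesssim q/\sqrt t$ whenever $|S|\le q$. Then a matrix $\Xi$ with independent $\mathcal N(0,\hat R)$ columns is quasi-independent.*

*Proof.* For $\theta\in[0,1]$, let $\mathbb E_\theta$ refer to independent columns with covariance $R_\theta=R+\theta(\hat R-R)$. Fix functions $f_e$ as in Def. 3. Every entry of $\Xi$ is standard normal for every $\theta$. Hence $\mathbb EF$, $\sigma_1(F)$ and $\mathcal B(F)$ do not depend on $\theta$.

**Step 1: the range $\theta\le1/2$.** Here $R_\theta\succeq s^2I$ with $s^2=1/(2\kappa)$. We can therefore write $\Xi=a+sG$, where $G$ is standard Gaussian and $a$ is independent of it, with covariance $(R_\theta-s^2I)\otimes I$. The matrix $a$ is tame. By Lemmas 2 and 3, the bounds (11) hold uniformly for $\theta\in[0,1/2]$.

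**Step 2: analytic continuation.** Fix at most $q$ distinct entries of $\Xi$. Their covariance is block diagonal over the columns. It has the form $\Sigma_0+\theta\Delta$, with $\Sigma_0\succeq I/\kappa$ and $\|\Delta\|\lesssim q/\sqrt t$. After whitening and diagonalizing, their density relative to the case $\theta=0$ is

$$w_\theta(\zeta)=\prod_l(1+\theta\mu_l)^{-1/2}\exp\Big(\frac{\theta\mu_l\zeta_l^2}{2(1+\theta\mu_l)}\Big),\qquad|\mu_l|\lesssim q/\sqrt t,$$

where $\zeta$ is standard Gaussian under $\mathbb E_0$.

For complex $|\theta|\le t^{1/20}$, the bound $t\ge q^5$ gives $|\theta\mu_l|\lesssim q^{-5/4}$. For large $N$, we thus have $|\theta\mu_l|\le1/q$ and $|w_\theta|\le2e^{\|\zeta\|^2/q}$.

Let $\Psi$ be a function of these entries and their seeds, with $|\Psi|\le1$. Then $\mathbb E_\theta\Psi=\mathbb E_0[\Psi w_\theta]$ extends holomorphically to this disk. On the event $\|\zeta\|^2\le8q^2$, we have $|w_\theta|\le e^{9q}$. For $q\ge8$, the complement contributes at most

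$$2e^{-q^2}\,\mathbb Ee^{\|\zeta\|^2/4}\le2^{1+q/2}e^{-q^2}\le N^{-2q}.$$

Therefore

$$|\mathbb E_\theta\Psi|\le e^{9q}\,\mathbb E_0|\Psi|+N^{-2q},\qquad|\theta|\le t^{1/20}.\tag{16}$$

Expand $(\sum_{e\in\ell}|F_e|)^q$ into at most $N^q$ products and apply (16) to each. This transfers the second bound in (11) from $\theta=0$ to $\theta=1$.

**Step 3: extrapolation.** Put $A=(F-\mathbb EF)/2$ and

$$m(\theta)=\mathbb E_\theta\operatorname{tr}(AA^\top)^{q/2}.$$

The trace is a sum of at most $N^q$ products of $q$ entries. The absolute values of these products sum to at most $Nr_1(A)^q$. Step 1 and (16) give

$$|m(\theta)|\le\begin{cases}\big(K\mathcal B(F)\big)^q,&0\le\theta\le1/2,\\ Q:=\big(K(\sigma_1(F)+q)\big)^q,&|\theta|\le t^{1/20}.\end{cases}$$

Let $p$ be the Taylor polynomial of $m$ at zero of degree $n=20q$. Since $t^{1/20}\ge2$, Cauchy's estimates give $|m-p|\le2Qt^{-q}$ on $[0,1]$.

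The affine map from $[0,1/2]$ onto $[-1,1]$ sends $1$ to $3$. The extremal growth property of the Chebyshev polynomial $T_n$ then gives $|p(1)|\le T_n(3)\max_{[0,1/2]}|p|$, and $T_n(3)\le6^n$. Taking $q$-th roots,

$$m(1)^{1/q}\lesssim\mathcal B(F)+\frac{\sigma_1(F)+q}{t}.$$

If $k=N$, then $\sigma_1(F)\le N\le t$. Otherwise $1/t\le\beta$. In both cases the last term is $\lesssim\mathcal B(F)$. Since $\mathbb E_1\|A\|^q\le m(1)$, the first bound in (11) follows. ∎

**Lemma 5.** *Let $\mathcal I,\mathcal J$ be disjoint, with $C_{\mathcal I\cup\mathcal J}\succeq I/\kappa$. Then the block $Z=\sqrt t\,\hat C_{\mathcal I\times\mathcal J}$ is quasi-independent.*

*Proof.* Let $X_i$ denote the rows of $X$. By the spectral lower bound, we can write $X_j=Y_j+\kappa^{-1/2}G_j$ for $j\in\mathcal J$. Here $(X_{\mathcal I},Y_{\mathcal J})$ is linear in a standard Gaussian vector $g$, and $G$ is standard Gaussian and independent of $g$. Then

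$$Z_{ij}=a_{ij}+\sqrt{\hat c_{ii}/\kappa}\;\Xi_{ij},\qquad a_{ij}=\frac{\langle X_i,Y_j\rangle}{\sqrt t},\qquad\Xi_{ij}=\frac{\langle X_i,G_j\rangle}{\|X_i\|}.$$

Given $g$, the columns of $\Xi$ are independent. Their covariance is the sample correlation matrix $\hat R$ of $X_{\mathcal I}$.

Let $\Omega$ be the event that $\Lambda_k(\hat C_{\mathcal I})\le16\kappa$ and that $\|(\hat C-C)_S\|\le12\kappa q/\sqrt t$ for all $S\subseteq\mathcal I$ with $|S|\le q$. By (7) and the singular value bound with $u=3q$,

$$\mathbb P(\Omega^c)\le e^{-t}+2N^qe^{-9q^2/2}\le N^{-2q}.$$

On $\Omega$, we have $|\hat c_{ii}-1|\lesssim q/\sqrt t$. Hence $\hat c_{ii}\ge1/4$, and the pair $R=C_{\mathcal I}$, $\hat R$ satisfies the hypotheses of Lemma 4.

Define $Z'=a+s\odot\Xi'$, where $s_{ij}=\sqrt{\max(\hat c_{ii},1/4)/\kappa}$. Here $\Xi'=\Xi$ on $\Omega$, and $\Xi'$ is an independent standard Gaussian matrix otherwise. Given $g$, the matrix $Z'$ is quasi-independent by Lemma 4 or Lemma 2, and its entries have laws $\mathcal N(a_e,s_e^2)$.

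The matrix $a$ is tame by the example after Def. 4. For $s$, we have $\dot s_{ij}=\langle v_i,\dot X_i\rangle/\sqrt{\kappa t}$, where $v_i$ is either $X_i/\|X_i\|$ or zero. This has covariance $\Sigma\otimes\Sigma'$ with

$$\Sigma_{ii'}=c_{ii'}\langle v_i,v_{i'}\rangle/\kappa,\qquad\Sigma'=\mathbf 1\mathbf 1^\top/t.$$

The Schur product theorem gives $\Lambda_k(\Sigma)\le1$, and $\Lambda_k(\Sigma')\le k/t\le1$. So $s$ is tame, and $Z'$ is quasi-independent by Lemma 3.

Finally, $Z=Z'$ on $\Omega$. For functions bounded by one, replacing $Z'$ by $Z$ changes each quantity in (11) by at most an absolute constant, which the right-hand sides absorb. ∎

**Lemma 6 (Covering).** *Let $\|C\|\le\kappa$. There are $\delta,c>0$, depending only on $\kappa$, and a random set $V\subseteq[N]$ with two properties. First, $\|C_V-I\|\le1/2$ always. Second, $\mathbb P(i,j\in V)\ge c$ whenever $i\ne j$ and $c_{ij}^2\le\delta$.*

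*Proof.* Note that $\sum_ic_{il}^2=(C^2)_{ll}\le\kappa$. Put $\delta=4^{-m_0}$, and call distinct $i,l$ *heavy neighbors* if $c_{il}^2>\delta$. Each index has at most $\kappa/\delta$ heavy neighbors. For $m\ge m_0$, let

$$S_{l,m}=\{i:4^{-m-1}<c_{il}^2\le4^{-m}\}.$$

For a given $m$, each index belongs to at most $4^{m+1}\kappa$ of these sets.

Select indices independently with probability $p$. Call $S_{l,m}$ *crowded* if more than $2p|S_{l,m}|+2^m+2$ of its elements are selected. Let $U$ consist of the selected indices that have no selected heavy neighbor and lie in no crowded set.

Condition on selecting two indices $i,j$ with $c_{ij}^2\le\delta$. The bound $\mathbb E2^H\le e^{\mathbb EH}$ shows that $S_{l,m}$ is crowded with probability at most $2^{-2^m}$. Thus $i$ or $j$ is discarded with probability at most

$$2p\kappa/\delta+2\kappa\sum_{m\ge m_0}4^{m+1}2^{-2^m}.$$

Moreover, every $l\in U$ satisfies

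$$\sum_{i\in U\setminus\{l\}}c_{il}^2\le\sum_{m\ge m_0}4^{-m}\big(2p|S_{l,m}|+2^m+2\big)\le8p\kappa+2^{2-m_0}.$$

Choose $m_0$ large and then $p$ small, so that these two bounds are at most $1/2$ and $1/64$, respectively.

We now use [10, Cor. 1.5]. If $\sum_lu_lu_l^\top=I$ and $\|u_l\|\le\alpha$, then the vectors can be partitioned into $r$ classes, each with $\|\sum u_lu_l^\top\|^{1/2}\le r^{-1/2}+\alpha$. Adding short vectors extends this to $\sum_lu_lu_l^\top\preceq I$.

Apply it to the columns of $(C_U-I)/\kappa$, with $\alpha=1/(8\kappa)$ and $r=\lceil64\kappa^2\rceil$. Each class of columns of $C_U-I$ has norm at most $1/4$. Let $V$ be the union of two classes drawn independently and uniformly. Then $\|C_V-I\|\le1/2$, and we may take $c=p^2/(2r^2)$. ∎

### B. Main Statement

Let $Z=\sqrt t\,\hat C$.

**Bounded rules.** We first show that (11) holds for $Z$ and symmetric rules bounded by one. In case (a) of Assumption 1, draw $V$ from Lemma 6 and call a pair $i\ne j$ *light* if $c_{ij}^2\le\delta$. In case (b), take $V=[N]$ and call all pairs $i\ne j$ light. Each line has $\lesssim1$ other entries, and their contribution to (11) is $\lesssim1$.

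Split $V$ uniformly at random into $\mathcal I$ and $\mathcal J$, independently of the data. For light pairs, $\pi_{ij}=\mathbb P(i\in\mathcal I,j\in\mathcal J)\ge c$. Let $F^{\mathcal I,\mathcal J}$ have entries $(c/\pi_{ij})F_{ij}$ on the light pairs in $\mathcal I\times\mathcal J$, and zeros elsewhere.

The light part of $F$ equals $c^{-1}\mathbb E_{\mathcal I,\mathcal J}F^{\mathcal I,\mathcal J}$. Lemma 5 applies to each block, and $\sigma_p(F^{\mathcal I,\mathcal J})\le\sigma_p(F)$. The triangle inequality gives (11).

**General rules.** Write $F=(\tilde C-\mathbb E\tilde C)/b$ as $F_e=f_e(Z_e,\omega_e)$. Then

$$|f_e(z,\omega)-f_e(z',\omega')|\le1+|z-z'|.$$

Fix a seed $\omega_0$, and let $l_e$ interpolate $f_e(\cdot,\omega_0)$ linearly between consecutive integers. The function $l_e$ is $2$-Lipschitz, and $|f_e-l_e|\le2$. Define

$$\psi_e=\operatorname{sign}(l_e)(|l_e|-3)_+,\qquad\chi_e=\mathbf 1[|l_e|>3].$$

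Where $\chi_e=1$, we have $|f_e|>1$. It follows that

$$|f_e-\psi_e|\le5\min(1,|f_e|),\qquad|\psi_e'|\le2\chi_e\ \text{ a.e.},\qquad\chi_e\le\min(|f_e|,f_e^2).$$

By (11), the matrix with entries $f_e-\psi_e$ deviates from its mean by $\lesssim\mathcal B(F)$ in $L^q$.

It remains to treat the matrix $\Psi=(\psi_e(Z_e))$. Let $H=(\chi_e(Z_e))$. The second bound in (11) gives

$$\|r_1(H)\|_{L^q}\lesssim\min\{\sigma_1(F),\sigma_2(F)^2\}+q.$$

The matrix $Z$ is tame, its entries have densities, and $r_2(H)^2=r_1(H)$. Thus (6) and (12) give $\|\Psi-\mathbb E\Psi\|_{L^q}\lesssim\mathcal B(F)$. Since $\mathbb EF=0$, we conclude that $\|F\|_{L^q}\lesssim\mathcal B(F)$.

**Sparsity.** For any square-integrable variable $Y$, the positive and negative parts of $Y-\mathbb EY$ have equal means, and one of them vanishes on $\{Y=0\}$. Hence

$$\mathbb E|Y-\mathbb EY|\le2\sqrt{\mathbb P(Y\ne0)\operatorname{Var}Y}.$$

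Summing along a row and using Cauchy–Schwarz gives $\sigma_1(F)\le2\sqrt d\,\sigma/b$. Also $\sigma_2(F)=\sigma/b$. By (10), $\mathcal B(F)\le3\sigma/b+\sqrt q$. This proves the upper bound in (2), and the upper bound in (3) follows.

**Lower bounds.** For any deterministic matrix $A$,

$$\mathbb E\|\tilde C-A\|^2\ge\max_i\sum_j\mathbb E(\tilde c_{ij}-a_{ij})^2\ge\sigma^2.\tag{17}$$

Jensen's inequality also gives $\|\tilde C-C\|_{L^2}\ge\|B\|$. ∎

## Appendix C. Proof of Corollaries 1 and 2 and Proposition 1

**Corollary 1.** We have $\mathbb E(\hat c_{ij}-c_{ij})^2\le2/t$ and $\mathbb E(\hat c_{ij}-c_{ij})^4\le K/t^2$. Since $t\ge q/4$, Bernstein's inequality gives $\mathbb P(|\hat c_{ij}-c_{ij}|\ge\lambda/2)\le N^{-2}$ for large $K_0$.

Suppose that $|c_{ij}|<\lambda/2$. The entry is kept with probability at most $N^{-2}$, and $|\tilde c_{ij}|\le2|\hat c_{ij}-c_{ij}|$. By Cauchy–Schwarz,

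$$\mathbb E\tilde c_{ij}^2\le K/(tN).\tag{18}$$

For every other entry, $|\tilde c_{ij}-c_{ij}|\le\lambda+|\hat c_{ij}-c_{ij}|$, so

$$\mathbb E(\tilde c_{ij}-c_{ij})^2\le K\lambda^2.\tag{19}$$

The expected degree is thus at most $c_0+1$, and $\sigma^2\le K\lambda^2(c_0+1)$. Apply Thm. 1 with $b=2\lambda$. ∎

**Corollary 2.** Changing the sign of $c_{ij}$ reflects the law of $\hat c_{ij}$. Since $\eta$ is odd, $\rho$ does not depend on the signs. For the same reason, the off-diagonal part of $B$ equals $\mathcal E\odot M$, where $\mathcal E$ is the sign pattern and $M$ is fixed.

We have $r_2(M)\le\rho$, and all entries of $B$ are at most $\lambda$ in magnitude. By (9) and Markov's inequality, $\|B\|\le K(\rho+\lambda\sqrt q)$ outside a fraction $N^{-2}$ of the patterns.

Since $\sigma\le\rho$, the upper bound follows from (3). The lower bound is the first inequality in (17). Equations (18) and (19) then give (5). The claim about $\|C-I\|$ after the corollary is (9) applied to the magnitudes $a_{ij}$. ∎

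**Proposition 1.** Draw a symmetric matrix $A$ with zero diagonal and independent entries above it, equal to $1$ with probability $2/3$ and to $-2$ otherwise. These entries are centered. By symmetrization and (9), some realization has $\|A\|\le K\sqrt N$. Then $|\mathbf 1^\top A\mathbf 1|\le KN^{3/2}$, so for large $N$ at least half of the off-diagonal entries equal $1$.

Let $C=I+\frac{2\lambda}3A$. For $\lambda\le c/\sqrt N$, we have $\|C-I\|\le1/2$. Hard thresholding deletes the value $2\lambda/3$ and keeps the value $-4\lambda/3$. For either value $v$ and all $u$, it satisfies $|\eta(u)-\eta(v)|\le4|u-v|$. Hence $|\mathbb E\tilde c_{ij}-\eta(c_{ij})|\le6/\sqrt t$ for $i\ne j$, and

$$\mathbf 1^\top B\mathbf 1\le-\tfrac\lambda3N(N-1)+6N^2/\sqrt t+N\lambda.$$

When $N$ and $\lambda\sqrt t$ are large enough, this is at most $-\lambda N^2/6$. Therefore $\|B\|\ge\lambda N/6$. ∎

## Appendix D. Proof of Theorem 2

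Each $\hat c_{ij}$ is a nonconstant polynomial in Gaussian variables, so it has a density. The derivative of a Lipschitz function vanishes almost everywhere on its zero set. Thus, almost surely, the mask $m_{ij}=\eta_{ij}'(\hat c_{ij})$ has at most $D$ nonzero entries per line, each of magnitude at most one.

The derivative of $\tilde C$ is $t^{-1/2}M\odot(\Gamma+\Gamma^\top)$, where $\Gamma=X\dot X^\top/\sqrt t$. Given $X$, the mask is fixed and $\Gamma$ has covariance $\hat C\otimes C$.

Apply (6), and then Lemma 1 conditionally with $k=\max(D,1)$ and $\beta=0$. Splitting an index set into blocks of size $d$ shows that $\Lambda_k\le(1+D/d)\Lambda_d$ for positive semidefinite matrices. With $\Lambda=\Lambda_d(C)$, we obtain

$$\mathbb E\|\tilde C-\mathbb E\tilde C\|\le\frac K{\sqrt t}\,\mathbb E\left[\Big(1+\frac Dd\Big)\Big(d\,\Lambda_d(\hat C)+d\,\Lambda\,\Lambda_1(\hat C)+q\,\Lambda\,\Lambda_d(\hat C)\Big)^{1/2}\right].$$

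Since $t\ge d\log(eN/d)\ge\log(eN)$, the bound (7) applies with $k=d$ and with $k=1$. It gives $\mathbb E\Lambda_d(\hat C)\le K\Lambda$ and $\mathbb E\Lambda_1(\hat C)\le K$. Cauchy–Schwarz and $\mathbb ED^2\le d^2$ complete the proof. ∎
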